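# Undecidability in the Dynamical ART1 Architecture With Arbitrarily Long Presentations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The augmented ART1 network is a system of differential equations designed to reproduce ART1. Under fast learning, ART1 has finitely many states. We show that the differential equations can nevertheless simulate any two-counter machine, however long the patterns are presented. We assume a vigilance $\rho<1$ and explicit inequalities that the published values of the other parameters satisfy. The input uses two presentation times, whose difference can be prescribed, and rest periods that either return all activities to zero or grow linearly. The computation is carried by exponentially small weight differences between nodes that are tied in ART1. It is therefore undecidable whether a given node will ever code a given pattern. If the learning parameter $L$ is rational and $L(1-\rho)\ge1$, it is also undecidable whether a template will ever change again. For all other $L$ and $\rho$, templates on which ART1 has stabilized, with every pattern accepted, remain stable when presentations are long enough and start from zero activity.

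## I. INTRODUCTION

The ART1 model of Carpenter and Grossberg [1] learns categories of binary patterns. Heileman, Georgiopoulos, and Abdallah [2] completed its equations so that no external control is needed, obtaining the *augmented* ART1 network (AART1-NN); see also [3]. They gave parameter constraints under which a presentation produces the same sequence of events in both models. Their analysis treats the weights as constant until the coding node has been chosen.

We ask how far this equivalence extends from one presentation to a whole run. Fast learning appears to be the most favorable case. The state of ART1 is then a finite collection of sets, called templates, and these can only shrink. If ties go to the node of smallest index, a cyclically presented list is learned in a number of passes bounded by the number of weights, up to a constant factor. Much sharper bounds are known for small $L$ [4]. One might expect the AART1-NN to inherit this simplicity once every pattern is held long enough.

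We show that no finite presentation time is long enough. When a category node is activated, the input features outside its template remain active for a moment, and the node begins to learn them. The resonance that follows erases almost all of this learning. The remainder records the last pattern that the node coded, and it decides later competitions that ART1 regards as ties. We build logic gates and unbounded counters from this effect. We also determine the values of $L$ and $\rho$ for which it can disturb a stabilized set of templates. The equations are used exactly, with no time-scale limit.

These results do not contradict [2]. In our runs, every pattern is coded in the first competition cycle by the node with the strictly largest input. It is the fast learning limits of the inputs that are tied.

The closest work on differential equation realizations of ART is [2], [3], and the ART2-based network of Raijmakers and Molenaar [5]. Later models are surveyed in [6]. Recurrent networks with suitably designed fixed weights can simulate Turing machines [7], with undecidable stability and reachability problems as a consequence [8], [9]. Here the architecture and the learning law are prescribed, the network starts untrained, and all memory between presentations resides in learned weights. We borrow two-counter machines from Minsky [10]. Storing a counter as a difference of clocks is a familiar device in the theory of hybrid systems; see [11]. The limit taken in Appendix C follows Koenigs' classical linearization argument.

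Section II describes the network. Section III states and proves the results, with technical steps deferred to the appendices. Section IV checks the published parameter values, and Section V concludes.

## II. THE AUGMENTED ART1 NEURAL NETWORK

### A. Network Equations

The $F_1$ nodes $i=1,\dots,M$ are called *features*, and a binary pattern $I$ is identified with a set of features. The category nodes are indexed by $j$. The outputs $s_i,s_j,\hat s_j,s_r$ equal 1 when the activities $x_i,x_j,\hat x_j,x_r$ exceed $\delta_1,\delta_2,\hat\delta_2,\delta_r$, respectively, and equal 0 otherwise. Let $X=\{i:s_i=1\}$. Let $g=1$ if $I$ is nonempty and $g=0$ otherwise. The equations of [2] are

$$\epsilon_1\dot x_i=-x_i+(1-A_1x_i)\Big(I_i+D_1\sum_j s_jz_{ji}\Big)-(B_1+C_1x_i)\sum_j s_j,\tag{1}$$

$$\epsilon_2\dot x_j=-x_j+(1-A_2x_j)\Big(gs_j+D_2\sum_i s_iz_{ij}\Big)-(B_2+C_2x_j)\Big(\hat s_j+\sum_{k\ne j}s_k\Big),\tag{2}$$

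$$\epsilon_r\dot x_r=-A_rx_r+\mathbf 1\big[|X|<\rho|I|\big],\qquad \epsilon_2\dot{\hat x}_j=-(1-g)\hat x_j+gs_rs_j,\tag{3}$$

$$\epsilon_z\dot z_{ij}=Ks_j\big[Ls_i-((L-1)s_i+|X|)z_{ij}\big],\tag{4}$$

$$\epsilon_z\dot z_{ji}=s_j(s_i-z_{ji}).\tag{5}$$

All parameters are positive, $L>1$, and $\rho\le1$. Every threshold crossing in the runs below is transversal, so the solutions are ordinary piecewise smooth ones.

### B. Parameter Constraints

Put

$$h=\frac1{\epsilon_z},\qquad \bar z=\frac{B_1-1+\delta_1(1+A_1+C_1)}{D_1(1-A_1\delta_1)},\qquad O_*=\frac{\delta_2}{1-A_2\delta_2}.$$

We call the parameters *admissible* if they satisfy Table I. Constraint AD3 is CON8 of [2]. Constraint AD4 is a quantitative form of the requirement that weights change more slowly than activities. Increasing $\epsilon_z$ preserves admissibility.

**TABLE I. Admissible parameters**

| Name | Constraint |
|---|---|
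| AD1 | $\delta_1(1+A_1)<1$, $\ 0<\bar z<1$, $\ D_1(1-A_1\delta_1)<B_1+\delta_1(1+C_1)$ |
| AD2 | $\delta_2(1+A_2)<1$, $\ O_*<D_2L<B_2$ |
| AD3 | $A_r^{-1}\{1-[1-\delta_1(1+A_1)]^{A_r\epsilon_1/((1+A_1)\epsilon_r)}\}<\delta_r$ |
| AD4 | $\epsilon_1,\epsilon_2<\epsilon_z$, $\ (A_2\delta_2)^{h\epsilon_2}>\bar z$, $\ 4h\epsilon_1<D_1(1-A_1\delta_1)\bar z^2$ |

### C. Operation

A *letter* is a pattern together with the time for which it is held. Each letter is followed by a rest, during which the input is zero. We consider two kinds of rest.

- With *complete rests*, the zero input is held until no node is active, and the activities are then replaced by their limit, zero. This is design constraint #1 of [2].
- With *linear rests*, the $k$th rest lasts $Rk$ time units, and (1)–(5) run without intervention.

The *state* of category node $j$ is $y=(w,u)$, where $w_i=z_{ij}$ and $u_i=z_{ji}$ at the start of a presentation. Its *template* is $\{i:u_i>\bar z\}$. Its *input* from pattern $I$ is $O_j=D_2\sum_{i\in I}w_i$. A node *wins* a letter if it is the only category node activated and no reset occurs. By (4) and (5), only the winner changes its state.

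## III. ANALYSIS OF THE NETWORK

### A. Preliminaries

A two-counter machine has a finite control and two nonnegative integer counters. In each step it tests both counters for zero, changes its control state, and adds $-1$, $0$, or $1$ to each counter. Input $n$ means that the counters start at $(n,0)$. We assume that the initial state is not the halting state, and that a halted machine idles. There is a fixed machine for which the set of inputs leading to a halt is undecidable [10].

**Statement 1:** Fix admissible parameters with $\rho<1$, a number $\Delta>0$, and a two-counter machine. There is an AART1-NN with these parameters, with $z_{ji}(0)=1$ and $0<z_{ij}(0)<L/(L-1+M)$, that has the following property. For every sufficiently large $T$ there are finite lists $\mathcal L_0,\mathcal L_1,\mathcal L_2$ of letters, each of duration $T$ or $T+\Delta$, such that for every $n\ge0$, under the input

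$$\mathcal L_0\,\mathcal L_1^{\,n}\,\mathcal L_2\mathcal L_2\mathcal L_2\cdots,\tag{6}$$

1. every letter is won by the node with the strictly largest input;
2. no template changes after $\mathcal L_0$;
3. a designated node codes a designated pattern at some time if and only if the machine halts on input $n$.

This holds with complete rests. It also holds with linear rests for all sufficiently large $R$, independently of $n$.

For Minsky's machine, the set of $n$ in item 3 is undecidable. In contrast, fast learning ART1 with any finite-memory rule for breaking ties is a finite automaton, and its corresponding set of $n$ is ultimately periodic. Hence no such rule describes the AART1-NN.

**Statement 2:** Suppose in addition that $L$ is rational and $L(1-\rho)\ge1$. The network and lists can instead be chosen so that, with either kind of rest, a template changes after $\mathcal L_0$ if and only if the machine halts on input $n$. If it halts in $k$ steps, the first change occurs in the $k$th pass through $\mathcal L_2$.

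Thus, for one fixed network, no computable function of $n$ bounds the number of passes needed to finish learning.

For a set $V$ of $a$ features, write $O_V=D_2La/(L-1+a)$. When $O_V>O_*$, the *fast learning state* $y_V$ has $w_i=L/(L-1+a)$ and $u_i=\bar u$ on $V$, and zero weights elsewhere. The number $\bar u\in(\bar z,1)$ depends on $a$ and is defined in (8) below.

**Statement 3:** Fix admissible parameters and complete rests. Let the nodes have templates $V_j$ with $O_{V_j}>O_*$. Suppose that, for every pattern $I$ in a given set, the maximum of

$$\frac{|I\cap V_j|}{L-1+|V_j|}\tag{7}$$

is attained by some $V_j\subseteq I$ with $|V_j|\ge\rho|I|$. Suppose also that $L$ is irrational or $L(1-\rho)<1$. If the states start sufficiently close to the $y_{V_j}$, then no template ever changes under any sequence of these patterns whose durations exceed a fixed bound. If $\rho=1$ and the templates are distinct, each pattern is moreover always coded by the same node.

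Rests are complete from here until Appendix D.

### B. A Single Presentation

Fix $V$ with $|V|=a$ and $O_V>O_*$, and put $w^\circ=L/(L-1+a)$. A state is *symmetric* if $w$ and $u$ are constant on $V$.

**Lemma 1:** There is a ball $\Omega$ about $y_V$ with the following property. Let $I$ be held for a sufficiently long time $t$. Suppose that node $j$ has the strictly largest input, that this input exceeds $O_*$, and that either

- (a) $I=V$, and the state of $j$ is symmetric with $u>\bar z$ on $V$; or
- (b) $I\supseteq V$, $a\ge\rho|I|$, and the state of $j$ lies in $\Omega$.

Then $j$ wins, and its new state tends to $y_V$ as $t\to\infty$. The convergence is uniform in (b), and it is uniform in (a) if the input is bounded away from $O_*$.

*Proof.* Equation (4) gives $\epsilon_z\frac d{dt}\sum_iz_{ij}\le Ks_j|X|(L-\sum_iz_{ij})$. These sums start below $L$ in all our runs, so every bottom-up input stays below $D_2L$.

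*The Time Interval Before Activation:* The features of $I$ cross $\delta_1$ together at

$$t_0=-\epsilon_1(1+A_1)^{-1}\ln[1-\delta_1(1+A_1)].$$

At that time $x_r$ equals the left side of AD3. A node with input $O>O_*$ would reach $\delta_2$ at

$$\tau=t_0+\epsilon_2\int_0^{\delta_2}\frac{dx}{O(1-A_2x)-x}.$$

This is a smooth function of $O$ with negative derivative, so $j$ is activated first.

*The Time Interval After Activation:* Evaluate (2) at $\delta_2$. By AD2, node $j$ stays active while $I$ is held, and no other category node is activated while $j$ is active. By AD1, no feature outside $I$ is activated. For $i\in I$, the right side of (1) decreases in $x_i$ and equals $D_1(1-A_1\delta_1)(u_i-\bar z)$ at $x_i=\delta_1$. Hence all of $V$ stays active, $x_r$ decays, and there is no reset.

Let $i\in I\setminus V$. We have $\delta_1<x_i(\tau)<1$. As long as $u_i\le\bar z/2$, the activity $x_i$ falls fast enough to reach $\delta_1$ within time $2\epsilon_1/[D_1(1-A_1\delta_1)\bar z]$. Since $\dot u_i\le h$, AD4 shows that $u_i$ stays below $\bar z/2$ for this long if $\Omega$ is small. Thus $i$ is deactivated at a time $\tau+d_i$ with $d_i>0$, and it then stays inactive.

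Fix a time $T_0$, independent of $t$, that follows all these deactivations. On $[T_0,t]$ we have $X=V$. The weights converge to $(w^\circ,1)$ on $V$ and to zero elsewhere, and the activities converge to an equilibrium.

*The Time Interval After Withdrawal:* Start first from that equilibrium. By AD1, the features of $V$ are deactivated at a time $t+\sigma_1$. Node $j$ is still above threshold, because $O_V>O_*$. It then decays freely from a value below $1/A_2$ and is deactivated at a time $t+\sigma_2$. Between these times $w$ is constant and $u$ decays. The final top-down weight on $V$ is

$$\bar u=e^{-h(\sigma_2-\sigma_1)}\in\big((A_2\delta_2)^{h\epsilon_2},1\big),\tag{8}$$

which exceeds $\bar z$ by AD4. Afterwards all activities decay to zero. By transversality, the outcome depends continuously on the values at withdrawal. ∎

Symmetry is preserved in Lemma 1. So is the inequality $w\le w^\circ$ on $V$, because the features of $V$ are active together. For a symmetric state, integrating (4) and (5) gives the new state:

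$$u_i'=e^{-h(t+\sigma_2-\tau)}\big[u_i+e^{hd_i}-1\big],\qquad i\notin V,\tag{9}$$

$$w_i'=e^{-Kha(t+\sigma_1-T_0)}\,w_i(T_0),\qquad i\notin V,\tag{10}$$

$$w_i'-w^\circ=e^{-Kh(L-1+a)(t+\sigma_1-T_0)}\,(w_i(T_0)-w^\circ),\qquad i\in V.\tag{11}$$

Here $d_i=0$ for $i\notin I$, and $\sigma_1,\sigma_2$ tend to their equilibrium values as $t\to\infty$.

If the initial state is $y_V$, all $i\in I\setminus V$ have the same $d_i=d$, which does not depend on $I$. When they are deactivated, their bottom-up weights have risen from zero to

$$\omega(|I|)=\frac{L\,\big(1-e^{-Kh(L-1+|I|)d}\big)}{L-1+|I|}>0.\tag{12}$$

Let $\Phi_{I,t}$ denote the winner's map $y\mapsto y'$ in case (b). Its defining formulas extend to the slightly negative weights in $\Omega$. The next lemma is proved in Appendix A.

**Lemma 2:** Let $Ka>1$. On $\Omega$, the quantities $\Phi_{I,t}-y_V$ and $D\Phi_{I,t}$, and the Lipschitz constant of $D\Phi_{I,t}$, are $O(e^{-ht})$.

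Restrict the map to symmetric states, with $u_V$ denoting the common top-down weight on $V$. As $t\to\infty$ and $y\to y_V$, the matrix $e^{ht}D\Phi_{I,t}$ converges. The $w$-rows of the limit vanish. Its $u$-by-$u$ block is diagonal, with entry $m_V$ for $u_V$, entry $m_1$ for $i\in I\setminus V$, and entry $m_0$ for $i\notin I$. These constants do not depend on $I$, and $m_1>m_0>0$. In the same limit,

$$u_V'=\bar u+e^{-ht}\big(m_V(\bar u-1)+o(1)\big).\tag{13}$$

### C. Nodes and Letters

We use finitely many *flag* nodes, three of which are *guards* $c_1,c_2,c_3$. Each counter also has two *twin* nodes. The number of flags is determined by the machine. Flags and twins are called *ordinary* nodes.

The template $V_j$ of an ordinary node consists of a common *core* of $a-1$ features and one private feature, its *gate*. Appendix B gives a training list that produces these templates. After training, the state of each ordinary node has the following properties, all of which Lemma 1 and (10) preserve:

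- it is symmetric and equals $y_{V_j}+o(1)$;
- $w\le w^\circ$ on $V_j$, and $w=O(e^{-KhaT})$ off $V_j$.

Here and below, asymptotic notation refers to $T\to\infty$ with the network fixed, and is uniform along the run.

We also use pairwise disjoint sets of *data* features:

- for each flag $v$, a set $N_v$ of size 2 and sets $F_{v,0},F_{v,1}$ of size 3;
- four sets $H_0,H_1,H_2,H_3$ of size 3;
- one further feature $e$.

Each letter in Table II consists of the core, the gates of the nodes it *addresses*, and the data shown. In the table, $p,v$ are flags, $b,b'$ are bits, and $\alpha,\beta$ are the twins of one counter, in either order.

**TABLE II. The letters**

| Letter | Addresses | Data | Duration |
|---|---|---|---|
| $[v:=b]$ | $v$ | $N_v,\ F_{v,b}$ | $T+\Delta$ |
| $[p=b'\Rightarrow v:=b]$ | $p,v$ | $N_v,\ F_{v,b},\ F_{p,1-b'}$ | $T$ |
| $S^\alpha$ | $\alpha$ | $H_2$ | $T$ |
| $P_k^\alpha$, $k=1,2,3$ | $\alpha,c_k$ | $H_{k-1},\ H_k,\ N_{c_k},\ F_{c_k,0},\ e$ | $T+\Delta$ |
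| $Q$ | $\alpha,\beta$ | $H_3,\ H_0,\ e$ | $T+\Delta$ |

There is one exception: if $m_1^4=m_V^4$, we omit $e$ from the letters $P_1^\alpha$.

Every letter has at most $a+13$ features. Choose an integer $r\ge3$, at least the number of category nodes, with $(r-1)/r>O_*/(D_2L)$. Then choose $a$ so large that

$$a>\max(26,L,1/K),\quad a\ge\rho(a+13),\quad \frac a{L+a}>\frac{r-1}r,\quad \gamma:=e^{-Kha\Delta}\le\frac1{13}.\tag{14}$$

Write $O^\circ=D_2La/(L-1+a)$. Suppose that letter $I$ addresses node $j$, and that the last letter won by $j$ was $P$, from Table II. The *strength* of $j$ is $|(I\cap P)\setminus V_j|$ if $P$ has duration $T$, and $\gamma$ times this number otherwise.

**Lemma 3:** Let $T$ be large. A letter that addresses one node is won by that node. If a letter addresses two nodes, and one has a positive strength that is at least $3/2$ times the strength of the other, then the stronger node wins. For fixed $T$, the winning margins of input are bounded away from zero.

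*Proof.* An addressed node has input $O^\circ+o(1)>O_*$. An unaddressed node lacks its gate and has input $(1-1/a)O^\circ+o(1)$. If $P$ had duration $t$, then (10)–(12) give

$$O_j=O^\circ+e^{-Khat}\big(\kappa\,\omega(|P|)\,|(I\cap P)\setminus V_j|+o(1)\big),\tag{15}$$

where $\kappa=D_2e^{Kha(\tau+d-\sigma_1)}$, evaluated in the limit, is the same for all ordinary nodes. The contribution of (11) is absorbed in the error because $L>1$.

The function $\omega(m)$ decreases in $m$, while $(L-1+m)\omega(m)$ increases. Its values on $[a,a+13]$ therefore differ by a factor of at most $1+13/a<3/2$. Lemma 1 completes the proof. ∎

Each twin will win $S$ once and thereafter win the letters $P_3,Q,P_1,P_2$ cyclically. We call it *waiting* after $S$ or $P_2$, and *armed* after $P_3$. Let $k_\alpha$ be the number of cycles completed by twin $\alpha$. Two armed twins have equal strength on $Q$. Their competition is settled by the following lemma, proved in Appendix C.

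**Lemma 4:** For every sufficiently large $T$ there are an integer $k_0$, a sign $\varsigma\in\{-1,1\}$, and constants $c>0$ and $\lambda\in(0,1)$ with the following property. If twins $\alpha,\beta$ are both armed and $k_0\le k_\alpha<k_\beta$, their inputs from $Q$ satisfy

$$\varsigma\,(O_\alpha-O_\beta)\ge c\lambda^{k_\alpha}.$$

The same holds with $\alpha$ and $\beta$ exchanged.

### D. Proof of Statement 1

*Boolean Operations:* A flag $v$ has value $b$ if the last letter it won contains $F_{v,b}$. An *assignment* consists of $[v:=1-b]$ followed by one or two letters $[p=b'\Rightarrow v:=b]$, with sources $p\neq v$.

Before each assignment we copy every source into an auxiliary flag reserved for that place in the program, and we use the copy as the source. The copying is itself a one-source assignment, made without further copies. Consequently, no two different conditional letters address the same pair of flags.

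Consider $[p=b'\Rightarrow v:=b]$.

- Suppose $v=1-b$. Then $v$ has strength $2\gamma$. If $p=b'$, then $p$ has strength 0, so $v$ wins and takes the value $b$. Otherwise $p$ has strength at least $3\gamma$, so it wins and both values are unchanged.
- Suppose $v$ was set to $b$ by the first of two conditional letters. On the second it has strength 5, and the freshly copied source has strength at most 3. Hence $v$ wins and keeps its value.

An assignment therefore sets $v$ to $b$ exactly when one of its conditions holds, and it preserves its sources. This provides copying, negation, and NAND, and so every Boolean function.

*Conditional Steps of a Twin:* By "if $p$, do $P_k^\alpha$" we mean the assignment $[c_k:=1]$, $[p=0\Rightarrow c_k:=0]$, followed by $P_k^\alpha$.

If $p=0$, the guard has strength 5. The twin has strength at most 3 after $S^\alpha$ and at most $13\gamma\le1$ otherwise. The guard wins, and the twin is unchanged.

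If $p=1$, the guard has strength $2\gamma$. If $P_k^\alpha$ is the next letter in the twin's cycle, the twin has strength at least $3\gamma$ and wins. To do $P_k^\alpha$ unconditionally, we precede it by $[c_k:=1]$ alone.

*Changing a Counter:* Between operations, both twins are waiting. They represent the value $x$ when

$$k_\alpha-k_\beta=2x-1.$$

A *move* controlled by a flag $p$ is the following list.

1. If $p$, do $P_3^\alpha$. If not $p$, do $P_3^\beta$.
2. Present $Q$.
3. If $p$, do $P_1^\alpha,P_2^\alpha$. If not $p$, do $P_1^\beta,P_2^\beta$.

On $Q$ the armed twin has strength $4\gamma$, and the waiting twin has strength at most $\gamma$. Thus exactly one twin completes a cycle, and $p$ determines which. Two moves add $-1$, $0$, or $1$ to $x$, as directed by two flags.

*Testing a Counter:* Assume $k_\alpha,k_\beta\ge k_0$, and use the following list.

1. Do $P_3^\alpha$ and $P_3^\beta$, and present $Q$.
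2. Present $[c_1:=1]$ and $P_1^\alpha$, and copy $c_1$ to a flag $p$.
3. If $p$, do $P_2^\alpha$. If not $p$, do $P_1^\beta,P_2^\beta$.
4. Present $Q$.
5. If $p$, do $P_1^\beta,P_2^\beta$. If not $p$, do $P_1^\alpha,P_2^\alpha$.

Since $k_\alpha-k_\beta$ is odd, Lemma 4 applies in step 1. The winner determines whether $k_\alpha<k_\beta$, that is, whether $x=0$.

If $\alpha$ won step 1, it also wins $P_1^\alpha$, and $c_1$ remains 1. Otherwise its last letter is $P_3^\alpha$, which shares at most $e$ with $P_1^\alpha$ outside the template. Its strength is then at most $\gamma$, so $c_1$ wins and becomes 0. Hence $p$ records the winner.

Step 3 returns the winner to waiting. Steps 4 and 5 complete the cycle of the other twin. Both cycle counts have increased by one, so $x$ is unchanged. According to $\varsigma$, either $p$ or its negation is the truth value of $x=0$.

*The Lists:* The list $\mathcal L_0$ trains the network, presents the four letters $S^\alpha$, and initializes the flags. For each counter it then makes $k_0$ moves of $\alpha$ and $k_0+1$ moves of $\beta$, by repeating two fixed lists. Both counters are now zero. The list $\mathcal L_1$ adds one to the first counter.

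The list $\mathcal L_2$ tests both counters, computes the next control state and the counter changes, and carries these out. It ends with the assignment

$$[v_{\rm stop}:=0],\qquad[p=1\Rightarrow v_{\rm stop}:=1],\tag{16}$$

where $p$ indicates that the machine has halted. The flag $v_{\rm stop}$ is used for nothing else. Neither $k_0$ nor $\varsigma$ affects the number of flags, so the network does not depend on $T$.

By induction, the $k$th pass through $\mathcal L_2$ performs the $k$th step of the machine. Items 1 and 2 follow from Lemmas 1, 3, and 4 and Appendix B. Node $v_{\rm stop}$ wins the second letter of (16) exactly when the machine has halted, which is item 3. Linear rests are treated in Appendix D. ∎

### E. Proof of Statement 2

Since $L$ is rational, we may choose $a$ in (14) so that $a^*=aL/(L-1)$ is an integer greater than $a+3$. Then

$$\frac{a^*}{L+a^*}=\frac a{L-1+a},\qquad a\ge\rho a^*.\tag{17}$$

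The inequality is equivalent to $L(1-\rho)\ge1$.

Let $I^*$ consist of the template of $v_{\rm stop}$, the set $F_{v_{\rm stop},0}$, and enough new features to make $|I^*|=a^*$. Add a node $v_*$ whose template is $I^*$ together with one more new feature. Appendix B trains this node as well. Append $I^*$, with duration $T$, to $\mathcal L_2$.

A letter of Table II meets the template of $v_*$ in at most $a+3<a^*$ features. By (17), $v_*$ loses such a letter by a fixed margin. On $I^*$, only $v_*$ and $v_{\rm stop}$ have inputs near $O^\circ$. Applying (11) to the last training letter of $v_*$ gives

$$O^\circ-O\big(e^{-Kh(L+a^*)T}\big)\le O_{v_*}\le O^\circ.\tag{18}$$

*Case 1: The machine has not halted.* The last letter won by $v_{\rm stop}$ contains $F_{v_{\rm stop},0}$. By (15), its input exceeds $O^\circ$. By (17), (18), and Lemma 1(b), it wins $I^*$, and no template changes. The simulation continues, since the next letter addressing $v_{\rm stop}$ addresses it alone.

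*Case 2: The machine has just halted.* The last letter won by $v_{\rm stop}$ is the second letter of (16). It has duration $T$ and shares no feature with $I^*$ outside the template. The weights on the features of $I^*$ outside the template were $O(e^{-KhaT})$ before that letter, so they are now $O(e^{-2KhaT})$.

During that letter, $|X|>a$ for a time $d+o(1)$. Hence, on the template, $w^\circ-w_i(T_0)$ was bounded below by a positive constant. By (11), for some $c'>0$,

$$O_{v_{\rm stop}}\le O^\circ-c'e^{-Kh(L-1+a)T}+O\big(e^{-2KhaT}\big).$$

Both $2a$ and $L+a^*$ exceed $L-1+a$. For large $T$, comparison with (18) shows that $v_*$ has the larger input. By Lemma 1(a) it wins, and its template shrinks to $I^*$. ∎

### F. Proof of Statement 3

Let $V_j\subseteq I$ be the maximizer in the hypothesis, and put $a=|V_j|$. Suppose that another maximizer has $b$ features inside $I$ and $k$ outside. Equating their values in (7) gives

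$$(b-a)(L-1)=ak.$$

If $k\ge1$, then $L$ is rational and $b\ge aL/(L-1)$. Since $a\ge\rho|I|\ge\rho b$, it follows that $L(1-\rho)\ge1$, contrary to the hypothesis. Hence every maximizer is a subset of $I$ of size $a$.

There are finitely many patterns. We can therefore choose balls about the $y_{V_j}$ so small that the largest input always belongs to a maximizer of (7), and that the templates are constant on the balls. When the largest input is unique, Lemma 1(b) shows that its node wins and returns to its ball. Induction then shows that no template changes. If $\rho=1$, every maximizer equals $I$, so distinct templates make the maximizer unique and the same node always wins.

For $\rho<1$, one restriction must be added to Statement 3 and to its summaries in the abstract and introduction. As in [2], the conclusion covers runs in which the largest actual input $O_j$ is unique at each presentation. An exact tie would activate two nodes simultaneously, and we make no claim about that event. Ties in (7) are allowed. ∎

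## IV. PARAMETER CHOICES

Table IV of [2] takes

- $A_1=D_1=1$, $B_1=0.5$, $C_1=100$, $\epsilon_1=0.001$, $\delta_1=0.01$;
- $A_2=0.3$, $B_2=C_2=10^4$, $D_2=1$, $\epsilon_2=0.01$, $\delta_2=0.01$;
- $A_r=2$, $\epsilon_r=0.001$, $\delta_r=0.02$, $K=1$, $L=1.01$, $\epsilon_z=1$.

Thus $\bar z=0.52/0.99\approx0.525$ and $O_*\approx0.01003$. The remaining inequalities of AD1 read $0.02<1$ and $0.99<1.51$. Those of AD2 read $0.013<1$ and $O_*<1.01<10^4$. Constraint AD3 reads $0.01<0.02$. For AD4 we have $0.003^{0.01}>0.94>\bar z$ and $0.004<0.27<0.99\bar z^2$.

Statement 1 therefore applies to these values with any vigilance below 1. The example in [2] uses $\rho=1$, where Statement 3 applies instead. Statement 2 applies for $\rho\le1/101$. The choice $L=2$ is also admissible, and then Statement 2 applies for $\rho\le1/2$. All these conclusions persist if $\epsilon_z$ is increased.

## V. CONCLUSIONS

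For admissible parameters with $\rho<1$, the equivalence of [2] cannot be strengthened to an equivalence between whole runs of the AART1-NN and fast learning ART1 with a finite-memory tie rule. Neither longer presentations nor a wider separation of time scales removes the obstruction. A brief learning transient at each activation is enough to support universal computation. When $L$ is rational and $L(1-\rho)\ge1$, that computation can trigger recoding after an uncomputably long delay.

The construction uses exact durations and exponentially small differences of input, so it concerns the equations and makes no claim about noisy circuits. We have not determined whether a single presentation time, or rests of constant finite length, would suffice.

## APPENDIX A

In this appendix we prove Lemma 2. Call a map $C^{1,1}$ if its derivative is locally Lipschitz.

We first note a fact about switching. Consider

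$$\dot\xi=G_0(\xi)+\sum_i\mathbf 1[t<t_i]\,G_i(\xi),$$

with smooth $G_0,G_i$. The value of $\xi$ at a fixed later time is a $C^{1,1}$ function of the initial value and the $t_i$. Indeed, it is continuous, and it is smooth for each ordering of the $t_i$. Its derivative in the initial value is the linearized flow. Its derivative in $t_i$ is $G_i(\xi(t_i))$ transported by the linearized flow. These expressions are Lipschitz, also where two switching times coincide. Equations (2) and (4) are affine in the outputs $s_i$, so the fact applies to them.

Let $Z$ collect the weights of the winner, its activity $x_j$, and the activities $x_i$ for $i\in V$.

*The Interval $[0,T_0]$:* For $i\in I\setminus V$, the pair $(x_i,u_i)$ obeys a closed smooth system from time $\tau$ until its deactivation. Thus $d_i$ is a smooth function of $\tau$ and the initial $u_i$ alone.

The variation of $x_i$ with respect to that initial value solves a scalar linear equation. It starts at zero and has the positive forcing $D_1(1-A_1x_i)e^{-hs}/\epsilon_1$, where $s$ is the time since $\tau$. The variation is therefore positive. The crossing is downward, so

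$$\partial d_i/\partial u_i>0.\tag{A.1}$$

By the switching fact, $Z(T_0)$ is a $C^{1,1}$ function of $y$. It does not depend on $t$.

*The Interval $[T_0,t]$:* Let $Z_\infty$ be the equilibrium. The deviations of $u$ from equilibrium decay exactly at rate $h$. Those of $w$ decay at rates of at least $Kha>h$.

The deviation of $x_i$ solves a scalar linear equation with decay rate at least $1/\epsilon_1>h$, forced by a constant multiple of $u_i-1$. The deviation of $x_j$ solves one with rate at least $1/\epsilon_2>h$, forced by the deviations of $w$. By variation of constants, $e^{h(t-T_0)}(Z(t)-Z_\infty)$ converges, together with its first two derivatives in $Z(T_0)$. The $w$ and $x_j$ components of the limit are zero. For $i\in V$, its $u_i$ and $x_i$ components are constant multiples of $u_i(T_0)-1$.

*The Interval After $t$:* Each feature of $V$ is deactivated at a time that depends smoothly on its own $(x_i,u_i)$. By the switching fact and the free decay of $x_j$ that follows, the final state is a fixed $C^{1,1}$ function of $Z(t)$. This function sends $Z_\infty$ to $y_V$.

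Composing the three maps gives the $O(e^{-ht})$ bounds. On symmetric states it also gives, with a constant $C$,

$$u_V'=\bar u+Ce^{-h(t-\tau)}(u_V-1)+o(e^{-ht}),$$

where the error estimate holds for first derivatives too. Since $\tau$ depends only on $w$, this proves (13) and the assertion about the $u_V$-row, with $m_V=Ce^{h\tau}$.

The $w$-rows are $O(e^{-Khat})=o(e^{-ht})$ by (10) and (11). Finally, the derivatives of $\sigma_1,\sigma_2$ are $O(e^{-ht})$. Differentiating (9) gives the remaining rows, with

$$m_0=e^{h(\tau-\sigma_2)},\qquad m_1=m_0\big(1+he^{hd}\,\partial d_i/\partial u_i\big)>m_0.\qquad∎$$

## APPENDIX B

In this appendix we construct the training list. Number the category nodes $1,2,\dots$, with $v_*$ last if it is present. Let $V_j$ be the desired templates. Add $r$ disjoint blocks $E_1,\dots,E_r$ of auxiliary features, all of the same large size. Give node $j$ the initial weights

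$$z_{ji}(0)=1,\qquad z_{ij}(0)=(1-j\zeta)\frac L{L-1+M},$$

with $\zeta>0$ small. All training letters have duration $T$. We measure inputs in units of $D_2L$.

First, for each $j$ in order, present $V_j\cup\bigcup_{k\ne j}E_k$. For large blocks, small $\zeta$, and large $T$, the unused nodes have inputs arbitrarily close to $(r-1)/r$, and node $j$ has the largest of these. The used nodes have inputs arbitrarily close to the smaller number $(r-2)/(r-1)$. Hence $j$ wins by Lemma 1(a).

Next, for each $j$ in order, remove the auxiliary features from its pattern one at a time, presenting the pattern after each removal. If the current pattern has $l$ features, node $j$ has input $l/(L+l)+o(1)$, where $l\ge a$. We compare this with the other nodes.

- A later node has input at most about $(r-2)/(r-1)$, because the pattern misses $E_j$. This is smaller by (14).
- If $j$ is ordinary, an earlier node has input $(a-1)/(L-1+a)+o(1)$, which is smaller.
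- If $j=v_*$, an earlier node has input at most $a^*/(L+a^*)+o(1)$ by (17). This is smaller because $l>a^*$.

Each pattern is contained in all those previously won by $j$, so Lemma 1(a) applies throughout. The bottom-up weights on the current pattern start below their limiting value, and this value increases as the pattern shrinks. Together with (10) and (11), this gives the properties used in Sections III-C and III-E.

## APPENDIX C

In this appendix we prove Lemma 4. Put $\mu=e^{-h(T+\Delta)}$. For a twin with template $V$, let $\Phi$ be the map of one cycle $P_3,Q,P_1,P_2$. Let $f(y)$ be its input from $Q$ after it wins $P_3$ from state $y$. After a relabeling of gates, all four twins have the same $\Phi$ and $f$.

By Lemma 2, $\Phi$ maps $\Omega$ into itself with Lipschitz constant $\nu=O(\mu^4)$, and $D\Phi$ has Lipschitz constant $O(\mu^4)$. Its fixed point $y^*=y_V+O(\mu)$ is symmetric. We work on symmetric states and write $D=D\Phi(y^*)$ and $\ell=Df(y^*)$.

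*The Leading Eigenvalues:* Let $n_i$ be the number of letters of the cycle that contain $i\notin V$. By Lemma 2, $\mu^{-4}D$ tends to a block triangular matrix with eigenvalues

$$0,\qquad m_V^4,\qquad m_1^{n_i}m_0^{4-n_i}\quad(i\notin V).$$

We have $n_e\in\{3,4\}$, and $n_i\le2$ for all other $i$. The exception following Table II ensures that $m_1^{n_e}m_0^{4-n_e}\neq m_V^4$.

Hence $D$ has a simple positive eigenvalue $\lambda_e$ of order $\mu^4$, whose eigenvector tends to the $u_e$ coordinate vector. At most one other eigenvalue has modulus at least $\lambda_e$. If it exists, then $m_V\ne0$, it is a simple positive eigenvalue $\lambda_V>\lambda_e$, and its eigenvector tends to the $u_V$ coordinate vector.

*The Input Detects $\lambda_e$:* By (10) and (11), $e^{Kha(T+\Delta)}\ell$ tends to a positive multiple of the derivative at $y_V$ of

$$\sum_{i\in Q\setminus V}w_i(T_0),$$

computed during the letter $P_3$. At $y_V$, the initial value $u_e$ affects this sum only through $d_e$. The nonzero terms belong to $e$ and the three features of $H_3$. Each equals $\omega=\omega(|P_3|)$ at the common deactivation time.

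By (4) and the switching fact, prolonging the activity of $e$ raises $w_e$ at rate $KhL(1-\omega)$ and lowers each of the other three terms at rate $Kh\omega$. All four then decay by the same factor. The net rate $Kh(L-(L+3)\omega)$ is positive by (12), since $|P_3|>4$. By (A.1), the limiting derivative in $u_e$ is positive. Thus, for large $T$, $\ell$ does not vanish on the eigenvector of $\lambda_e$.

Let $\lambda=\lambda_V$ if that eigenvalue exists and $\ell$ does not vanish on its eigenvector. Otherwise let $\lambda=\lambda_e$. Let $\mathbf v$ be the eigenvector, normalized as above, and let $\pi$ be the left eigenvector with $\pi\mathbf v=1$. For fixed large $T$,

$$\lambda^{-k}\ell D^k\longrightarrow(\ell\mathbf v)\,\pi\quad(k\to\infty),\qquad \ell\mathbf v\ne0.\tag{C.1}$$

As $T\to\infty$, we have $\nu^2/\lambda\to0$. Also, $\pi$ stays bounded, and its $u$-part tends to the relevant coordinate functional.

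*The Limit Along an Orbit:* Let $y_0$ be the state after $S$, and let $y_k=\Phi^k(y_0)$. Then

$$y_{k+1}-y^*=D(y_k-y^*)+\eta_k,\qquad|\eta_k|=O\big(\mu^4\nu^{2k}|y_0-y^*|^2\big).$$

Iterating this identity gives

$$\ell(y_k-y^*)=\ell D^k(y_0-y^*)+\sum_{l<k}\ell D^{k-1-l}\eta_l.$$

Furthermore, $f(y_k)-f(y^*)=\ell(y_k-y^*)+O(\nu^{2k})$. By (C.1) and dominated convergence,

$$\lambda^{-k}\big(f(y_k)-f(y^*)\big)\longrightarrow\chi=(\ell\mathbf v)\Big[\pi(y_0-y^*)+\sum_{l\ge0}\lambda^{-1-l}\pi\eta_l\Big].\tag{C.2}$$

*The Limit Is Nonzero:* We have $y_0-y^*=O(\mu)$, so the series in (C.2) is $O(\mu^2)$. The $w$-part of $y_0-y^*$ is $o(\mu)$, since $Ka>1$.

The letter $P_2$ contains $e$ and $S$ does not. By (9), the $u_e$ coordinate of $y_0-y^*$ is

$$-\mu\,m_0(e^{hd}-1)+o(\mu).$$

The letter $S$ is shorter than $P_2$ by $\Delta$. By (13), the $u_V$ coordinate is

$$\mu\,(e^{h\Delta}-1)\,m_V(\bar u-1)+o(\mu).$$

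For either choice of $\lambda$, the bracket in (C.2) is therefore $\mu(C'+o(1))$, with the same $C'\ne0$ for all four twins.

Thus, for large $T$, the four limits $\chi$ have a common sign $\varsigma$ and ratios close to one. Also $\lambda<1/4$. There are then $\chi_0>0$ and $k_0$ such that every twin satisfies

$$\chi_0\lambda^k\le\varsigma\big(f(y_k)-f(y^*)\big)\le2\chi_0\lambda^k\qquad(k\ge k_0).$$

If $k_0\le k_\alpha<k_\beta$, subtraction gives $\varsigma(O_\alpha-O_\beta)\ge\frac12\chi_0\lambda^{k_\alpha}$. ∎

## APPENDIX D

In this appendix we extend Statements 1 and 2 to linear rests. Fix $T$; constants may now depend on it. We show by induction that the winners are the same as with complete rests. For Statement 2, this is needed only up to the first template change after $\mathcal L_0$.

Suppose that the winners agree in the first $k$ presentations. A bounded time after each withdrawal, all activities decay freely. Presentation $k+1$ therefore starts with activities $O(e^{-Rk/\bar\epsilon})$, where $\bar\epsilon=\max(\epsilon_1,\epsilon_2,\epsilon_r/A_r)$. By transversality, these residual activities change the activation times, and the state reached by a given winner, by amounts of the same order.

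Training is finite, and the later maps $\Phi_{I,t}$ are uniform contractions. Hence all states stay within $O(e^{-R/\bar\epsilon})$ of those obtained with complete rests. Apart from step 1 of a test, all competitions have margins bounded away from zero. For large $R$ their winners are unchanged.

It remains to consider the tests. The states need no longer be symmetric, so let $D$ and $\ell$ act on the full state space. The matrix $D$ commutes with permutations of $V$, and $\ell$ is invariant under them. Consequently $\ell D^k$ factors through averaging over $V$, and (C.1) still gives $\|\ell D^k\|=O(\lambda^k)$.

Given $\varepsilon>0$, choose $R$ so large that the error in $y_0$ is at most $\varepsilon$, and the error introduced in cycle $k+1$ of a twin is at most $\varepsilon\nu^{2k}$. This is possible because that cycle begins after at least $k+1$ presentations. The difference $\xi_k$ between the perturbed waiting state and $y_k$ then satisfies

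$$|\xi_k|=O(\varepsilon\nu^k),\qquad\xi_{k+1}=D\xi_k+O(\varepsilon\nu^{2k}).$$

Since $\nu^2<\lambda$, iteration gives $\ell\xi_k=O(\varepsilon\lambda^k)$. The twin's input at a test therefore changes by $O(\varepsilon\lambda^k)$. For small $\varepsilon$, Lemma 4 remains true with $c/2$ in place of $c$.

At presentation $k+1$, no twin has completed more than $k$ cycles. The margin at a test is therefore at least $c\lambda^k/2$, and the resulting difference in activation times is at least a constant multiple of this. For large $R$, that difference exceeds the effect $O(e^{-Rk/\bar\epsilon})$ of the residual activities, for every $k\ge1$. The winner is unchanged, which completes the induction. None of the constants depends on $n$. ∎
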